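# Structured DNNFs for Pairwise-Encoded Linear Orders Have Minimum Size $n!/((1+o(1))\ln n)^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the smallest structured DNNF circuit for the linear orders over $n$ candidates, encoded by pairwise comparisons, has size $n!/((1+o(1))\ln n)^n$. An OBDD with the lexicographic variable order attains this bound. For top-$k$ orders with $k/\ln n\to\infty$, the minimum size is the number of such orders divided by $((1+o(1))\ln n)^k$. We also show that unrestricted DNNF circuits for top-$k$ orders have size at least $\binom nk$, which answers a question of De Haan. It follows that structuredness costs only a factor polynomial in $n$ for top-$k$ orders exactly when $k=O(\log n)$.

## 1 Introduction

This report concerns the space needed to represent preferences by circuits in *Decomposable Negation Normal Form (DNNF)* [6]. Motivated by judgment aggregation, De Haan [7] considered the encoding of linear orders by one variable per pair of candidates. He proved that DNNF circuits for it have size $2^{\Omega(n)}$, and gave a construction, due to Mengel, of size $2^nn^{O(1)}$. We determine how far the lower bound can be raised for *structured* DNNF circuits [9]. The answer is
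$$\frac{n!}{((1+o(1))\ln n)^n}=\exp\big(n\ln n-n\ln\ln n-n+o(n)\big),$$
which is the $n$th Bell number up to a factor $e^{o(n)}$ [2]. Thus the best structured circuit saves only a factor of about $\ln n$ per candidate over a list of all orders.

Structured circuits matter when orders have to be combined with further constraints. Two circuits with the same structure can be conjoined in polynomial time [9], and the class includes OBDDs and SDDs [5]. Our lower bound holds for every choice of variable order or v-tree, and it does not assume determinism.

We prove the result more generally for top-$k$ orders with $k/\ln n\to\infty$. De Haan asked whether top-$k$ orders have unrestricted DNNF circuits of size $f(k)\,n^{o(k)}$. We show that they do not: the size is at least $\binom nk$. Together, the two results locate the point at which structuredness becomes superpolynomially expensive, namely when $k$ grows faster than $\log n$.

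Several related lower bounds are known. Maksimenko [8] obtained an exponential bound for linear programming formulations of linear orders. Bryant and Velev [3] proved exponential OBDD bounds for the transitivity constraints of equivalence relations on grids. Chakrabarti et al. [4] showed that testing a tournament for acyclicity in one pass over an adversarially ordered stream takes $\Omega(n)$ bits. We know of no earlier bound beyond $2^{\Omega(n)}$ for structured circuits expressing linear orders, and no argument that applies to all DNNF circuits can give one.

Our proofs build on the following ideas. Rectangle covers are the standard tool in this area [1, 10], and the use of two-colored triangles comes from [7]. We select a v-tree node in the manner of a tangle [12], and we count orders by exposing candidates in a random sequence, as in Radhakrishnan's proof of Bregman's theorem [11]. The $\binom nk$ bound adapts Schnorr's argument for the clique polynomial [13].

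## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $(n)_k=n!/(n-k)!$. The set of models of a Boolean function $f$ is $\mathsf{Mod}(f)$.

### 2.1 Boolean Functions Expressing Linear Orders

Let $1\le k<n$. A *top-$k$ order* is a list of $k$ distinct candidates from $[n]$, which are called *ranked*. We write $a\prec b$, and say that $a$ *precedes* $b$, if $a$ is ranked and $b$ is either unranked or later in the list.

**Definition 1** ([7]). Let $X=\{x_{a,b}:a,b\in[n],\,a\ne b\}$. The models of $\mathsf{lin\text{-}top}_{n,k}$ are the assignments to $X$ obtained from top-$k$ orders by setting $x_{a,b}=1$ exactly when $a\prec b$. The function $\mathsf{lin}_n$ is obtained in the same way from the linear orders on $[n]$, using only the variables with $a<b$.

We identify top-$k$ orders with these models, and write $Z(\alpha)$ for the set of candidates that are unranked in $\alpha$. The *row* of $a$ is $\{x_{a,b}:b\neq a\}$. A candidate is ranked if and only if its row contains a $1$. For $F\subseteq X$, let $\overline F=X\setminus F$.

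### 2.2 DNNF Circuits

A *DNNF circuit* is a rooted acyclic circuit of $\wedge$- and $\vee$-nodes over literals and constants, in which the subcircuits at distinct children of a $\wedge$-node share no variable. Its *size* is its number of arcs.

A *v-tree* is a rooted full binary tree whose leaves are the variables. Let $X(t)$ be the set of variables below its node $t$. A DNNF circuit *respects* the v-tree if each $\wedge$-node has two children, whose variables lie in $X(t_1)$ and $X(t_2)$ respectively, for some siblings $t_1,t_2$. It is *structured* if it respects some v-tree. An OBDD is a structured DNNF circuit, up to a constant factor in size.

Constants can be propagated away without increasing size or losing structuredness, so we assume that none occur. A variable can be existentially quantified by replacing its literals by $\top$ [6]. Our lower bounds therefore also hold with auxiliary variables, including the diagonal variables $x_{a,a}$ that are present in [7].

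A *certificate* is a tree obtained by starting at the root and following one arc from each $\vee$-node reached and all arcs from each $\wedge$-node reached. An assignment is a model if and only if it satisfies all literals of some certificate.

### 2.3 Rectangle Covers

Let $(X_1,\dots,X_r)$ be a partition of $X$, with empty parts allowed. A *rectangle* for this partition is a product $R_1\times\dots\times R_r$ with $R_i\subseteq\{0,1\}^{X_i}$. A *rectangle cover* of $f$ is a family of rectangles with union $\mathsf{Mod}(f)$. The *partition at* an inner v-tree node $t$ with children $t_1,t_2$ is $(X(t_1),X(t_2),\overline{X(t)})$.

For a circuit node $g$, split each certificate through $g$ into the literals below $g$ and the remaining literals. Let $\mathsf{In}(g)$ and $\mathsf{Out}(g)$ be the two resulting sets of partial assignments.

**Observation 2.** *Let $C$ be a DNNF circuit of size $s$ for $\mathsf{lin\text{-}top}_{n,k}$.*

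1. *For each node $g$, the set $\mathsf{In}(g)\times\mathsf{Out}(g)$ is a rectangle of models.*
2. *If $C$ respects a v-tree, then for the partition at any inner node there is a cover by at most $s$ rectangles.*

*Proof.* All models have the same number of ones, so no certificate omits a variable. By decomposability, no certificate repeats one. The parts below $g$ can be exchanged between certificates, which gives (1).

For (2), a $\wedge$-node can split $X(t)$ into two nonempty sets only as $X(t_1),X(t_2)$. By induction from the root, for every inner node $t$, every certificate contains a node $g=g_1\wedge g_2$ with this split. The sets $\mathsf{In}(g_1)\times\mathsf{In}(g_2)\times\mathsf{Out}(g)$ for these nodes form the cover. ∎

## 3 The Results

This section proves the following two theorems.

**Theorem 3.** *Let $k=k(n)<n$ satisfy $k/\ln n\to\infty$. The minimum sizes of structured DNNF circuits for $\mathsf{lin\text{-}top}_{n,k}$ and for $\mathsf{lin}_n$ are, respectively,*
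$$\frac{(n)_k}{((1+o(1))\ln n)^k}\qquad\text{and}\qquad\frac{n!}{((1+o(1))\ln n)^n}.$$
*The same formulas hold for OBDDs.*

**Theorem 4.** *For all $1\le k<n$, every DNNF circuit for $\mathsf{lin\text{-}top}_{n,k}$ has size at least $\binom nk$.*

A circuit with $s$ nodes has at most $s^2$ arcs, so Theorem 4 also rules out $f(k)\,n^{o(k)}$ nodes.

We begin with two lemmas on rectangles. A partition $(X_1,X_2,X_3)$ defines an edge coloring $\rho$ of the complete graph on $[n]$. If $x_{a,b}$ and $x_{b,a}$ both lie in $X_i$, then $\rho(ab)=i$. Every other edge gets a new color of its own.

**Lemma 5.** *Let $R\subseteq\mathsf{Mod}(\mathsf{lin\text{-}top}_{n,k})$ be a rectangle for $(X_1,X_2,X_3)$. Suppose that $a\prec b\prec c$ in some $\alpha\in R$, and that $\rho(ac)\notin\{\rho(ab),\rho(bc)\}$. Then $x_{c,a}=0$ throughout $R$.*

*Proof.* Suppose that $\beta(x_{c,a})=1$ for some $\beta\in R$, and let $x_{c,a}\in X_i$. Let $\gamma\in R$ agree with $\beta$ on $X_i$ and with $\alpha$ elsewhere. Then $c\prec a$ in $\gamma$, so $\gamma(x_{a,c})\ne\alpha(x_{a,c})$. Hence $x_{a,c}\in X_i$ and $\rho(ac)=i$.

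Since $\rho(ab)\ne i$, one of $x_{a,b},x_{b,a}$ keeps its value from $\alpha$. In either case $\gamma(x_{b,a})=0$. Likewise $\gamma(x_{c,b})=0$. But in a top-$k$ order, $c\prec a$ implies $c\prec b$ or $b\prec a$, a contradiction. ∎

**Lemma 6.** *Let $k\le n-2$. On any rectangle $R\subseteq\mathsf{Mod}(\mathsf{lin\text{-}top}_{n,k})$, the set $Z$ depends on at most one factor.*

*Proof.* By merging factors, we may assume that there are two. For a pair $e=\{a,b\}$, the indicator of $e\subseteq Z$ is $z_e=1-x_{a,b}-x_{b,a}$. This is a sum of two integer-valued functions, one of each factor, and it takes only the values $0$ and $1$. So each $z_e$ depends on at most one factor. Since $|Z|\ge2$, these indicators determine $Z$.

Suppose that $Z$ depends on both factors. Then there are pairs $e,f$, assignments $\alpha,\alpha'$ in the first factor and assignments $\beta,\beta'$ in the second, such that
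$$z_e(\alpha,\cdot)=1,\quad z_e(\alpha',\cdot)=0,\quad z_f(\cdot,\beta)=1,\quad z_f(\cdot,\beta')=0.$$
Choose $a\in e\setminus Z(\alpha',\beta)$ and $b\in f\setminus Z(\alpha,\beta')$. These are distinct, because $f\subseteq Z(\alpha',\beta)$. Now $z_{\{a,b\}}$ is $1$ at $(\alpha,\beta)$, and it is $0$ at both $(\alpha',\beta)$ and $(\alpha,\beta')$. So it depends on both factors, a contradiction. ∎

Lemma 6 suffices for the bound on unrestricted circuits.

*Proof of Theorem 4.* If $k=n-1$, the bound holds because the circuit mentions all $n(n-1)$ variables. Let $k\le n-2$. Call a node $g$ *active* if $Z$ depends on the first factor of $\mathsf{In}(g)\times\mathsf{Out}(g)$. The root is active and the leaves are not. An active $\wedge$-node has an active child, as one sees by changing the assignments below its children one at a time. Hence every certificate contains an arc from an active $\vee$-node $g$ to an inactive node $h$.

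For such an arc, consider $\mathsf{In}(h)\times\mathsf{Out}(g)$. It is contained in $\mathsf{In}(g)\times\mathsf{Out}(g)$, so by Lemma 6 the set $Z$ does not depend on its second factor. It is also contained in $\mathsf{In}(h)\times\mathsf{Out}(h)$, so $Z$ does not depend on its first factor. All certificates through this arc therefore have the same set $Z$. Since $Z$ takes $\binom nk$ values, there are at least that many arcs. ∎

We turn to Theorem 3. To see where the bound comes from, suppose that we have read all comparisons involving the first $j$ candidates of $[n]$ in a linear order. Each other candidate lies in one of $j+1$ gaps, and $(j+1)^{n-j}$ is largest near $j=n/\ln n$. At this point only a vanishing fraction of the variables has been read, so balanced partitions miss it. We will find an equally expensive partition in every v-tree.

From here until the end of the lower bound proof, assume that $k/\ln n\to\infty$. Fix a sufficiently small $\varepsilon>0$, let $n$ be large, and put
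$$m=\Big\lfloor\frac n{\ln n}\Big\rfloor,\qquad D=\varepsilon^2m,\qquad M=e^{1/\varepsilon^3},$$
$$\delta=10\sqrt{\frac{\ln n}k},\qquad p=(1-\delta)\frac kn,\qquad q=(1+\delta)\frac kn.$$
Note that $\delta\to0$. Constants in $O(\cdot)$ are absolute. Terms $o(\cdot)$ may depend on $\varepsilon$ and the function $k$, but are uniform over v-trees and candidates.

Given a partition, let $d(v)$ be the minimum, over $i\in\{1,2,3\}$, of the number of edges at $v$ whose color is not $i$. Let $W(F)$ be the set of candidates whose entire row lies in $F$.

**Lemma 7.** *Every v-tree over $X$ has an inner node whose partition $(X_1,X_2,X_3)$ has the following properties. For each $i$, we have $|W(X_i)|<m$ or $W(\overline{X_i})\ne\emptyset$. Moreover, one of the following holds.*

*(a) At most $3m$ candidates have $d(v)\le D$, and at least $\varepsilon^2n/8$ candidates have $d(v)\ge\varepsilon^2n/8$.*

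*(b) There are a color in $\{1,2,3\}$, called red, and a set $A$ of $m$ candidates such that at most $\varepsilon^2n^2$ edges are not red, each member of $A$ has at most $D$ red edges, and at most $4D$ candidates outside $A$ have $d(v)\le D$.*

*Proof.* For $F\subseteq X$, let $P(F)$ consist of the candidates $v$ with $\{x_{v,w},x_{w,v}\}\subseteq F$ for all but at most $D$ candidates $w\neq v$. Let $Q(F)$ consist of the candidates whose row has at most $D$ variables outside $F$. Then $P(F)\cup W(F)\subseteq Q(F)$. Also, $d(v)\le D$ if and only if $v$ lies in some $P(X_i)$.

For disjoint $F,F'$ we have
$$\min\{|P(F)|,|Q(F')|\}\le2D.\tag{1}$$
Indeed, the two sets are disjoint because $2D<n-1$. For $v\in P(F)$ and $w\in Q(F')$, the variable $x_{w,v}$ is outside $F$ or outside $F'$. Hence $|P(F)||Q(F')|\le D(|P(F)|+|Q(F')|)$, which gives (1).

Call $F$ *strong* if $|P(F)|\ge m$, or if $|W(F)|\ge m$ and $W(\overline F)=\emptyset$. A strong set has $|Q(F)|\ge m>2D$. The sets $F$ and $\overline F$ cannot both be strong: by (1) neither could satisfy the first condition, and they cannot both satisfy the second.

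Call $F$ *dominant* if it is strong, or if $|\overline F|\le\varepsilon^2n^2$ and $\overline F$ is not strong. Since $|X|>2\varepsilon^2n^2$, the sets $F$ and $\overline F$ cannot both be dominant. The set $X$ is dominant and singletons are not. Descending from the root, we find an inner node $t$ such that $X(t)$ is dominant while the sets at its two children are not.

No part of the partition at $t$ is dominant, and so none is strong. This gives the claim about $W$, and also $|P(X_i)|<m$ for each $i$. We distinguish two cases.

First suppose that $|\overline{X_i}|>\varepsilon^2n^2$ for all $i$. The first half of (a) is immediate. Let $\Delta=\sum_vd(v)$, and partition $[n]$ into $V_1,V_2,V_3$ according to a color attaining $d(v)$. Say $|V_1|\ge n/3$. Each edge leaving $V_1$ is counted in $\Delta$ at one of its ends at least, so $|V_1|(n-|V_1|)\le\Delta$. The number of edges with no end in $V_1$ is thus at most
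$$(n-|V_1|)^2/2\le|V_1|(n-|V_1|)\le\Delta.$$
At most $\Delta$ edges with an end in $V_1$ have a color other than $1$. Hence $\varepsilon^2n^2<|\overline{X_1}|\le4\Delta$. Since $d(v)<n$ for all $v$, the second half of (a) follows.

Now suppose that, say, $|\overline{X_3}|\le\varepsilon^2n^2$, and let $3$ be red. At most $\varepsilon^2n^2$ edges are not red. As $X_3$ is not dominant, $\overline{X_3}$ is strong, so $|Q(\overline{X_3})|\ge m$. By (1), we have $|P(X_3)|\le2D$ and, without loss of generality, $|P(X_2)|\le2D$. Choose $A$ of size $m$ with $P(X_1)\subseteq A\subseteq Q(\overline{X_3})$. Then (b) holds. ∎

Fix a partition as in Lemma 7. In case (a), put $A=\emptyset$. For each $i$ with $W(\overline{X_i})\ne\emptyset$, choose a *guard* $g_i\in W(\overline{X_i})$, and let $G$ be the set of guards. Put
$$B=[n]\setminus A,\qquad B^*=\{v\in B\setminus G:d(v)>D\}.$$
In both cases, $n-|B^*|=O(n/\ln n)$.

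We give each candidate $v$ a random *position* $u_v$ and *time* $\tau_v$. For $v\in B$, both are uniform in $[0,1]$. In case (b), the members of $A$ have time $0$, and they receive the positions $1/m,2/m,\dots,1$ by a uniformly random bijection. All these choices are independent, and we ignore events of probability zero.

A *lock for $v$* is a pair $(b,c)$ of distinct candidates other than $v$ with $\rho(vc)\notin\{\rho(vb),\rho(bc)\}$. For $v\in B$ and $y\in[0,1]$, define
$$L_v^+(y)=\min\big(\{1-y\}\cup\{u_c-y: y<u_b<u_c\}\big),$$
$$L_v^-(y)=\min\big(\{y\}\cup\{y-u_c: u_c<u_b<y\}\big),$$
where $(b,c)$ ranges over the locks for $v$ with $\tau_c<\tau_v$. These random functions are independent of $u_v$. Through Lemma 5, they will limit how far $v$ can move within a rectangle. Finally, let
$$\lambda_v=m\big(L_v^-(u_v)+L_v^+(u_v)\big)+1/M,\qquad h_v=\mathbb E[\ln\lambda_v\mid u_v<p].$$
The next two lemmas estimate $h_v$.

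**Lemma 8.** *For $v\in B^*$ and $y\in[0,1]$, we have $\mathbb E\sqrt{L_v^\pm(y)}=O(d(v)^{-1/2})$. Consequently,*
$$h_v\le\ln\big(m/d(v)+1/M\big)+O(1).$$

*Proof.* Let $d=d(v)$, and classify the other candidates $w$ by $\rho(vw)$. These classes can be arranged in two groups of at least $d/3$ candidates each. If the largest class has size at least $(n-1)/3$, take it as one group. Otherwise add classes to a group until its size first reaches $(n-1)/3$.

From each group, keep the larger of its intersections with $A$ and $B$. We obtain disjoint sets $S,T$ of size at least $d/6$, each contained in $A$ or in $B$. For $b\in S$ and $c\in T$, we have $\rho(vb)\ne\rho(vc)$. Hence at least one of $(b,c)$ and $(c,b)$ is a lock for $v$.

Condition on $\tau_v=t$, and call a candidate *early* if its time is less than $t$. For an integer $s\ge1$, put $\theta=12s/(td)$. We claim that
$$\Pr[L_v^+(y)>2s\theta]\le2se^{-s}+(s!)^{-2}.\tag{2}$$
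This is trivial if $y+2s\theta\ge1$. Otherwise divide $(y,y+2s\theta]$ into $2s$ half-open windows of length $\theta$.

If $S\subseteq B$, a given window contains no early member of $S$ with probability $(1-t\theta)^{|S|}\le e^{-2s}$. If $S\subseteq A$, then $\theta m\ge\theta|S|\ge2$, so the window contains at least $\theta m/2$ of the points $j/m$. The probability is then at most $(1-|S|/m)^{\theta m/2}\le e^{-s}$. The same bounds hold for $T$.

So, except with probability at most $2se^{-s}$, every odd window contains an early member of $S$ and every even window an early member of $T$. Select the first such member in each window. The distribution is invariant under permuting $S$ and under permuting $T$. Therefore, given the selected set, its $(s!)^2$ alternating arrangements are equally likely.

If $L_v^+(y)>2s\theta$, no two selected candidates form a lock when taken in order of position. For each selected $b\in S$ and $c\in T$, this leaves at most one relative order. These relative orders determine an alternating arrangement, so at most one arrangement is possible. This proves (2).

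The right side of (2) is summable in $s$, and $2s\theta=24s^2/(td)$. Thus $\mathbb E[\sqrt{L_v^+(y)}\mid\tau_v=t]=O((td)^{-1/2})$. Integrating over $t$ proves the first claim for $L_v^+$, and the argument for $L_v^-$ is symmetric. By Jensen's inequality,
$$h_v\le2\ln\mathbb E\big[\sqrt{\lambda_v}\mid u_v<p\big]\le2\ln\big(O(\sqrt{m/d})+M^{-1/2}\big),$$
which gives the second claim. ∎

In particular, $-\ln M\le h_v\le O(\ln(1/\varepsilon))$ for all $v\in B^*$.

**Lemma 9.** *In case (b), all but at most $(4\varepsilon^2+o(1))n$ candidates $v\in B^*$ have $h_v\le\varepsilon$.*

*Proof.* Let $\xi=(\ln n)^{-1/2}$. Call a member of $B$ *clean* if it has at most $\xi m$ red edges to $A$. At most $D/\xi=o(n)$ members of $B$ are not clean. At most $4\varepsilon^2n$ candidates have more than $n/2$ edges that are not red. Let $v\in B^*$ be in neither exceptional set. Then the set $H$ of clean candidates joined to $v$ by a red edge has size at least $n/3$.

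Condition on $u_v=y$, where $(j-1)/m<y<j/m$. We show that $y+L_v^+(y)\le(j+\xi)/m$ with probability at least $1-5\xi$. This is trivial for $j=m$. Otherwise let $c$ be the first member of $H$ in $(j/m,(j+\xi)/m]$ with $\tau_c<\tau_v$. The probability that there is none is
$$\int_0^1(1-t\xi/m)^{|H|}\,dt\le\frac m{\xi|H|}\le3\xi.$$
The candidate $b$ at position $j/m$ is uniform in $A$ and independent of $c$. As $v$ and $c$ are clean, the probability that $vb$ or $bc$ is red is at most $2\xi$. If neither is red, then $(b,c)$ is a lock for $v$, as required.

The same argument applies below $y$. So $\lambda_v\le1+2\xi+1/M$ outside an event of probability at most $10\xi$. By $\ln z\le4z^{1/4}$, the Cauchy–Schwarz inequality and Lemma 8, this event contributes at most $4(10\xi\,\mathbb E\sqrt{\lambda_v})^{1/2}=o(1)$ to the expectation of $\ln\lambda_v$. These bounds are uniform in $y$, so $h_v\le1/M+o(1)\le\varepsilon$. ∎

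The last lemma converts these estimates into a bound on rectangle covers.

**Lemma 10.** *Let $\Gamma=(n-|B^*|)\ln n+\sum_{v\in B^*}h_v$. If $\mathsf{lin\text{-}top}_{n,k}$ has a cover by $N$ rectangles for the fixed partition, then*
$$\ln N\ge\ln(n)_k-k\ln\ln n+k\,(1-\Gamma/n)-o(k).$$

*Proof.* We proceed in four steps.

*Step 1: a random model.* Form a top-$k$ order $\alpha$ as follows. List the $k-3$ candidates with the smallest positions, in order of position. Append all guards that are not yet listed. Fill any remaining ranks with the unlisted candidates of smallest position.

Let $\mathcal E$ be the event that at most $k-3$ positions are below $p$ and at least $k$ positions are at most $q$. The second condition is automatic if $q\ge1$. Failure of either condition requires a binomial variable of mean at most $2k$ to deviate from its mean by at least $\delta k/2$. By the Chernoff bound, $\Pr[\mathcal E]\ge1-2n^{-4}$. On $\mathcal E$, the following hold.

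- If $u_w<p$, then $\alpha$ compares $w$ with every other candidate according to their positions.
- Every ranked candidate outside $G$ has position at most $q$.

*Step 2: a counting inequality.* For a rectangle $R$ of the cover and $v\in B$, let $I_v^R$ be the interval of all $y\in[0,1]$ that meet these conditions:

- For each $w$ with $\tau_w<\tau_v$ and $u_w<p$: if $x_{v,w}=0$ throughout $R$ then $y\ge u_w$, and if $x_{w,v}=0$ throughout $R$ then $y\le u_w$.
- If $v\notin G$ and $v$ is ranked throughout $R$, then $y\le q$.

Given $R$ and the times, $I_v^R$ depends only on the positions of candidates with smaller time. Fix the times and the positions of $A$, and integrate out the other positions in decreasing order of time. This gives
$$\mathbb E\prod_{v\in B}\frac{\mathbf 1[u_v\in I_v^R]}{|I_v^R|}\le1,\tag{3}$$
where $|I|$ denotes length, and a factor with denominator zero is read as zero.

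From now on, let $R$ be the first rectangle that contains $\alpha$. Put $\ell_v=|I_v^R|$ for $v\in B$, and $\ell_v=1$ for $v\in A$. On $\mathcal E$, Step 1 shows that $u_v\in I_v^R$ for all $v\in B$. Summing (3) over the cover therefore gives $N\ge\mathbb E[\mathbf 1_{\mathcal E}\prod_v\ell_v^{-1}]$.

Define the *cost* $\kappa_v$ to be $\ln(m\ell_v)$ if $v$ is ranked in $\alpha$, and $\ln\ell_v$ otherwise. Exactly $k$ candidates are ranked, so Jensen's inequality yields
$$\ln N\ge k\ln m-\mathbb E\Big[\sum_v\kappa_v\Bigm|\mathcal E\Big]-o(1).\tag{4}$$

*Step 3: bounding the costs.* Assume that $\mathcal E$ holds. Ranked candidates cost at most $\ln m$, and unranked ones at most $0$. For $v\in B^*$ there are three possibilities.

- If $u_v+L_v^+(u_v)<p$, then Lemma 5 gives $I_v^R\subseteq[u_v-L_v^-(u_v),\,u_v+L_v^+(u_v)]$. Hence $\kappa_v\le\ln\lambda_v$.
- If $u_v>q$, then $v$ is unranked, and Lemma 5 gives $I_v^R\subseteq[p-L_v^-(p),1]$. Hence $\kappa_v\le\ln(1-p+L_v^-(p))$.
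- Otherwise we call $v$ *borderline*.

For small $k$ we need a better bound than $\ln m$ for most borderline candidates, and this is the purpose of the guards. For each $v$ and $i$, fix in advance a candidate $w_i(v)\ne v$ with $x_{v,w_i(v)}\notin X_i$, if there is one. Otherwise $v\in W(X_i)$, and we put $w_i(v)=g_i$ if that guard exists; note that then $g_i\ne v$. By Lemma 7, fewer than $3m$ candidates have some $w_i(v)$ undefined. Call $v$ *protected* if $k\le\sqrt n$ and all three $w_i(v)$ are defined and have positions above $q$.

We claim that a protected $v\in B^*$ in the first $k-3$ ranks of $\alpha$ is ranked throughout $R$. By Lemma 6, there is an $i$ such that $Z$ is determined on $R$ by the values on $X_i$. Suppose that $v$ is unranked in $\beta\in R$. Then it is also unranked in the model $\gamma$ that agrees with $\beta$ on $X_i$ and with $\alpha$ elsewhere. Let $w=w_i(v)$, so that $v\prec w$ in $\alpha$.

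If $x_{v,w}\notin X_i$, then $\gamma(x_{v,w})=1$, a contradiction. Otherwise $w=g_i$, and the row of $w$ is the same in $\gamma$ as in $\alpha$. So $w$ is ranked in $\gamma$ but does not precede $v$, again a contradiction. This proves the claim. Hence a protected $v\in B^*$ costs at most $\ln(mq)$, unless it occupies one of the last three ranks. (Here we use $mq\geq1$.)

Let $J$ be the set of borderline candidates, and let $J_0$ consist of those that are not protected. The guards and the last three ranks together cost at most $6\ln m$. Since $\ln\lambda_v\ge-\ln M$, we obtain $\sum_v\kappa_v\le Y$ on $\mathcal E$, where
$$\begin{aligned}Y={}&\big(|\{v\notin B^*:u_v\le q\}|+|J_0|+6\big)\ln m+|J|\ln(Mmq)\\&+\sum_{v\in B^*,\;u_v<p}\ln\lambda_v+\sum_{v\in B^*,\;u_v>q}\ln\big(1-p+L_v^-(p)\big).\end{aligned}$$
The definition of $Y$ also makes sense outside $\mathcal E$, and $|Y|=O(n\ln n)$ always. So $\mathbb E[Y\mid\mathcal E]=\mathbb EY+o(1)$.

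*Step 4: the expectation of $Y$.* By Lemma 8 and Markov's inequality, $v\in B^*$ is borderline with probability at most
$$q-p+\int_0^pO\big((D(p-y))^{-1/2}\big)\,dy=q-p+O\big(\sqrt{p/D}\big)=O\Big(\frac{\delta k}{\varepsilon n}\Big).$$
As $mq=O(\delta^{-2})$ and $\delta\to0$, we get $\mathbb E|J|\cdot\ln(Mmq)=o(k)$.

If $k>\sqrt n$, then $\delta\ln n\to0$, so $\mathbb E|J_0|\cdot\ln m=o(k)$. If $k\le\sqrt n$, a member $v$ of $J_0$ either has an undefined $w_i(v)$, or both $v$ and some $w_i(v)$ have positions at most $q$. Then
$$\mathbb E|J_0|\le3m\cdot O\Big(\frac{\delta k}{\varepsilon n}\Big)+3nq^2=o(k/\ln n),$$
and the same conclusion holds.

Let $\psi(x)=(1-x)\ln\frac1{1-x}$, with $\psi(1)=0$. This function is continuous on $[0,1]$ and satisfies $0\le\psi(x)\le x$. In expectation, each $v\in B^*$ contributes to the last sum in $Y$ at most
$$(1-q)\ln(1-p)+\mathbb EL_v^-(p).$$
This also holds for $q\ge1$, when the contribution is zero. The second term is at most $\sqrt p\;\mathbb E\sqrt{L_v^-(p)}=O(\sqrt{p/D})=o(k/n)$.

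The first term is $-\psi(k/n)+o(k/n)$. For $k\le n/2$, this follows from the mean value theorem, since $p$ and $q$ are within $\delta k/n$ of $k/n$. For $k>n/2$, the term differs from $-\psi(p)$ by at most $2\delta\ln n=o(1)$, and $\psi$ is uniformly continuous.

Recall that $n-|B^*|=O(n/\ln n)$, and that the $h_v$ are bounded for fixed $\varepsilon$. Altogether,
$$\mathbb EY\le q(n-|B^*|)\ln n+p\sum_{v\in B^*}h_v-|B^*|\,\psi(k/n)+o(k)=\frac kn\Gamma-n\psi(k/n)+o(k).$$
Finally,
$$\ln(n)_k\le\ln n+\int_{n-k}^n\ln x\,dx=k\ln n-k+n\psi(k/n)+o(k).$$
Substituting these two bounds and $\ln m=\ln n-\ln\ln n-o(1)$ into (4) proves the lemma. ∎

We can now prove the lower bounds.

*Proof of Theorem 3, lower bounds.* Take a structured circuit of size $s$ for $\mathsf{lin\text{-}top}_{n,k}$, and apply Lemma 7 to its v-tree. By Observation 2, Lemma 10 applies with some $N\le s$.

In case (a), Lemma 8 gives $h_v\le-\ln M+O(1)$ for at least $\varepsilon^2n/8-3$ members of $B^*$. Since $\varepsilon$ is small,
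$$\Gamma\le O\big(n\ln(1/\varepsilon)\big)-\frac n{8\varepsilon}\le0.$$
In case (b), Lemmas 8 and 9 give
$$\Gamma\le(m+4D+3)\ln n+\varepsilon n+O\big(\varepsilon^2n\ln(1/\varepsilon)\big)\le(1+O(\varepsilon))n.$$
In both cases, $\ln s\ge\ln(n)_k-k\ln\ln n-O(\varepsilon k)$ for all large $n$. As $\varepsilon$ can be arbitrarily small, the bound for $\mathsf{lin\text{-}top}_{n,k}$ follows.

Now take a structured circuit for $\mathsf{lin}_n$. Smooth it in the usual way: on each arc, and above the root, conjoin tautologies for the skipped subtrees of the v-tree. This preserves structuredness, multiplies the size by $O(n^2)$, and makes every certificate mention every variable. For $a<b$, replace the literal $x_{a,b}$ by $x_{a,b}\wedge\neg x_{b,a}$, and the literal $\neg x_{a,b}$ by $\neg x_{a,b}\wedge x_{b,a}$. Split the v-tree leaves accordingly. The result is a structured circuit for $\mathsf{lin\text{-}top}_{n,n-1}$, so the bound for $\mathsf{lin}_n$ follows. ∎

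The following matching upper bound completes the proof of Theorem 3, since $n^6=e^{o(k)}$ under its hypothesis.

**Proposition 11.** *For $n\ge3$ and $1\le k<n$, the function $\mathsf{lin\text{-}top}_{n,k}$ has an OBDD of size*
$$O\bigg(n^6\,(n)_k\Big(\frac{e^{1/\ln n}}{\ln n-\ln\ln n}\Big)^k\bigg).$$
*The bound for $k=n-1$ also holds for $\mathsf{lin}_n$.*

*Proof.* Take the pairs $i<j$ in lexicographic order, and read $x_{j,i}$ directly after $x_{i,j}$. We use the OBDD that has, for each prefix of this variable order, one node for each subfunction obtained by assigning the prefix.

Fix a prefix that ends in a pair with first component $i$. It contains all variables that involve a candidate in $[i-1]$, and its other variables involve $i$. Every satisfiable subfunction arises from some model. The *type* of a model records which candidates in $\{i,\dots,n\}$ are ranked and, for each ranked one, how many members of $[i]$ precede it.

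Two models of the same type rank equally many members of $[i-1]$. Rename the candidates in $[i-1]$ in the first model so that the ranked ones match those of the second, in order. The two models then agree on the prefix. The renaming preserves the function and fixes every unread variable. So models of the same type give the same subfunction.

Consider the types in which $r-1$ members of $[i]$ are ranked, where $1\le r\le\min(i,k)+1$. There are at most $r$ possibilities for candidate $i$, so the number of these types is at most
$$r\binom{n-i}{k-r+1}r^{k-r+1}\le\binom nk\Big(\frac kn\Big)^{r-1}r^{k-r+2}\le n^3\binom nk\,r^kn^{-r}\Big(\frac kr\Big)^r.$$
Put $\Lambda=\ln n-\ln\ln n$. From $z\le e^z$ we get $(k/r)^r\le(\ln n)^re^{k/\ln n}$. From the exponential series we get $r^ke^{-r\Lambda}\le k!/\Lambda^k$. The count is therefore at most $n^3(n)_k(e^{1/\ln n}/\Lambda)^k$. There are at most $n$ values of $r$ and at most $n^2$ prefixes, which gives the stated size.

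For $\mathsf{lin}_n$, take $k=n-1$ and bypass each test of $x_{j,i}$, using the negation of the value just read for $x_{i,j}$. ∎

**Corollary 12.** *Let $1\le k=k(n)<n$. The minimum sizes of structured and unrestricted DNNF circuits for $\mathsf{lin\text{-}top}_{n,k}$ are within a factor $n^{O(1)}$ of each other if and only if $k=O(\log n)$.*

*Proof.* If $k=O(\log n)$, then Proposition 11 and $(n)_k\le\binom nkk^k$ give an OBDD of size $n^{O(1)}\binom nk$. By Theorem 4, this is within a factor $n^{O(1)}$ of the minimum DNNF size.

Otherwise $k/\ln n\to\infty$ along some sequence of values of $n$. The DNNF circuit constructed in [7, Proposition 8] has $n^{O(1)}$ arcs for each set of at most $k$ candidates. Its size is thus at most $n^{O(1)}2^k\binom nk$. By Theorem 3, the ratio of the two minimum sizes along the sequence is at least $k!/((2+o(1))\ln n)^k$. This eventually exceeds $2^k$, which is superpolynomial in $n$. ∎

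## 4 Conclusion & Future Research

We have determined the structured DNNF size of $\mathsf{lin}_n$ up to a factor $e^{o(n)}$, and that of $\mathsf{lin\text{-}top}_{n,k}$ up to a factor $e^{o(k)}$ when $k/\ln n\to\infty$. At this precision, neither nondeterminism nor the choice of a v-tree improves on the lexicographic OBDD. For $k=O(\log n)$, that OBDD is optimal up to a polynomial factor even among unrestricted DNNF circuits. It remains open whether the lexicographic OBDD for $\mathsf{lin}_n$ is also within a polynomial factor of the smallest structured circuit.
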